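\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Sketchless: Full-matrix Adaptive Regret\\ with No Second-moment Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Full-matrix adaptive methods store the $d\times d$ gradient covariance. Their sketched variants store $\ell$ of its directions and pay for the rest in regret. We show that for linear losses chosen by an oblivious adversary, none of the covariance has to be stored. Multiply each gradient by an independent $N(1,1)$ scalar, keep the running sum, and follow the leader. This takes $d$ numbers of state, one linear optimization per round, and no parameters. On every compact decision set, its expected regret matches the bound of full-matrix AdaGrad \emph{in the best coordinate system in hindsight}, as well as the second-order bound of full-matrix MetaGrad, with no spectral error term. The first bound is optimal up to a constant for every spectrum, even among algorithms with unlimited memory. The same random weights give gradient descent the guarantee of a sketched Newton method of any rank, and bring it within the optimal factor $O(d^{1/4})$ of the best fixed preconditioner. Obliviousness cannot be dropped: against an adaptive adversary, the second-order bound requires polynomially more than linear memory.
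\end{abstract}

\section{Introduction}

Adaptive gradient methods learn the geometry of a problem from the covariance $G_t=\sum_{s\le t}g_sg_s^\top$ of its gradients. Full-matrix AdaGrad \cite{duchi} preconditions by $G_t^{-1/2}$, and Newton-type methods such as MetaGrad \cite{metagrad} use a regularized $G_t^{-1}$. Both hold $d^2$ numbers, which rules them out for large models.

Feinberg et al.\ \cite{sketchy} asked how much of this matrix must be kept in order to retain its benefit. Their method, Sketchy, keeps a rank-$\ell$ Frequent Directions (FD) sketch in $d\ell$ memory and recovers AdaGrad's bound up to an additive term in the discarded eigenvalues. Later work has reduced that term \cite{yang}. Throughout this line of work, adapting to $\ell$ directions means storing $\ell$ vectors, so a small memory is useful only if the spectrum decays quickly.

Our starting point is that the single vector $\sum_{s\le t}\xi_sg_s$, with independent standard Gaussian $\xi_s$, has covariance exactly $G_t$. One sample is useless as an estimate of $G_t$. It can, however, be used as a perturbation, and expected regret depends only on the distribution of the perturbation. For oblivious linear losses this turns out to be enough.

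\begin{itemize}
\item Following the leader on a randomly weighted gradient sum \textbf{attains full-matrix regret with a single vector of memory and no spectral assumption} (Sec.~\ref{sec:leader}). One parameter-free algorithm satisfies AdaGrad's bound for every step size and in every coordinate system at once. It also satisfies MetaGrad's bound, with the dimension replaced by the rank of the gradients.
\item Gradient descent with the same weights \textbf{matches sketches of every rank without storing one} (Sec.~\ref{sec:gd}). With $d+2$ numbers it is $O(d^{1/4})$-competitive with the best full-matrix preconditioner in hindsight on any convex set.
\item The AdaGrad bound and the factor $d^{1/4}$ are \textbf{optimal up to constants regardless of memory} (Sec.~\ref{sec:lower}). The MetaGrad bound is \textbf{unattainable in near-linear memory} by deterministic algorithms or against adaptive adversaries (Observation~\ref{obs:adaptive}).
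\end{itemize}

\section{Setting and Definitions}\label{sec:setting}

\paragraph{Regret and Full-matrix Guarantees.}
The decision set $\K\subset\R^d$ is compact and known. It need not be convex unless we say so. In round $t$ the learner plays $x_t\in\K$, observes $g_t\in\R^d$ and pays $\ip{g_t,x_t}$. Its regret is
\[
\regret_T=\sum_{t=1}^T\ip{g_t,x_t}-\min_{u\in\K}\sum_{t=1}^T\ip{g_t,u}.
\]
Unless stated otherwise the adversary is \emph{oblivious}: the sequence $g_1,\dots,g_T$ is arbitrary but fixed in advance, and expectations are over the learner's randomness. Memory means the state carried from one round to the next.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $G_T$, let $\lambda_{i:j}=\lambda_i+\dots+\lambda_j$, and let $\Delta_t=G_t^{1/2}-G_{t-1}^{1/2}\succeq0$. The Euclidean diameter of $\K$ is $D$, and its diameter in the norm $\|x\|_H=\sqrt{x^\top Hx}$ is $D_H$. The ranges of the losses are measured by
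\[
w_t=\max_{x,x'\in\K}\ip{g_t,x-x'},\qquad W=\max_t w_t,\qquad S_T=\Big(\sum_t w_t^2\Big)^{1/2}.
\]

We aim for two guarantees. Against a comparator $u$, full-matrix AdaGrad with step size $\eta$ has regret at most
\begin{equation}\label{eq:adagrad}
\frac1{2\eta}\sum_{t=1}^T\|x_t-u\|_{\Delta_t}^2+\eta\tr G_T^{1/2},
\end{equation}
which gives $\sqrt2D\tr G_T^{1/2}$. For bounded gradients and diameter, full-matrix MetaGrad has regret
\begin{equation}\label{eq:metagrad}
O\Big(\sqrt{d\,U_T(u)\log T}+d\log T\Big),\qquad U_T(u)=\sum_{t=1}^T\ip{g_t,x_t-u}^2 .
\end{equation}
Both expressions are evaluated on the algorithm's own iterates.

In fixed coordinates, the relaxed bound $D\tr G_T^{1/2}$ does not by itself call for a matrix, since a scalar step size already achieves $O(D\sqrt{\tr G_T})$ \cite{mcmahan}. We therefore prove the unrelaxed forms \eqref{eq:adagrad} and \eqref{eq:metagrad}. We also let the coordinates be chosen in hindsight, through the benchmarks
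\[
\Lambda_T=\inf_{H\succ0}D_H\tr\big(H^{-1/2}G_TH^{-1/2}\big)^{1/2},\qquad
\OPT_T=\inf_{H\succ0}D_H\sqrt{\tr(H^{-1}G_T)}.
\]
The first is AdaGrad's bound in the best coordinates. The second is the bound of gradient descent with the best fixed preconditioner. Since $w_t\le D_H\|g_t\|_{H^{-1}}$, we have $S_T\le\OPT_T\le\Lambda_T$.

\paragraph{Bootstrapping the Gradient Sum.}
For a continuous regularizer $\psi:\K\to\R$, let
\[
\Phi(y)=\min_{x\in\K}\big\{\ip{y,x}+\psi(x)\big\},
\]
and let $x(y)$ be a minimizer, with ties broken by any measurable rule. All our methods are instances of Alg.~\ref{alg:boot}, which reweights the gradients as in the multiplier bootstrap \cite{wu}. Its only state is $y_t$.

\begin{algorithm}[h]
\caption{Bootstrapped Leader with regularizer $\psi$}\label{alg:boot}
\begin{algorithmic}[1]
\STATE Initialize $y_0=0$.
\FOR{$t=1,\dots,T$}
\STATE Play $x_t=x(y_{t-1})$ and receive $g_t$.
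\STATE Draw $\xi_t\sim N(0,1)$ independently and set $y_t=y_{t-1}+(1+\xi_t)g_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $c_t=1+\xi_t$ and $x_{T+1}=x(y_T)$. Define the \emph{gap} of round $t$ as
\[
\delta_t=\Phi(y_{t-1})+c_t\ip{g_t,x_t}-\Phi(y_t).
\]
The next lemma says that the algorithm behaves like one whose learning rate is a matrix $A_t$, and that $G_t$ controls this matrix. Neither matrix is ever computed.

\begin{lemma}\label{lem:main}
For every outcome of Alg.~\ref{alg:boot} and every $u\in\K$, we have $0\le\delta_t\le|c_t|w_t$ and
\begin{equation}\label{eq:path}
\sum_{t=1}^Tc_t\ip{g_t,x_t-u}\le\psi(u)-\min_\K\psi+\sum_{t=1}^T\delta_t .
\end{equation}
Moreover, there are deterministic matrices $A_t\succeq0$ such that, with $a_t=g_t^\top A_tg_t$ and for all $v\in\mathrm{span}(g_1,\dots,g_t)$:
\begin{enumerate}
\item[(a)] $\E\,\delta_t\le4.5\,a_t$ and $\E|\ip{g_t,x_t-x_{t+1}}|\le3.5\,a_t$.
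\item[(b)] $\|G_t^{1/2}A_tv\|^2\le\Var\ip{v,x_{t+1}}$.
\item[(c)] If $\K$ is convex and $\psi(x)=\|x\|^2/(2\eta)$, then $v^\top A_tv\le\eta\|v\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Sec.~\ref{app:lemma}.
\end{proof}

The weight $c_t$ has mean one and is independent of $x_t$. So for the best comparator $u$, the left side of \eqref{eq:path} has expectation $\E\,\regret_T$.

\section{Related Work}

\subsection{Perturbed and Resampled Leaders}

Follow the perturbed leader \cite{kalai} adds noise to the cumulative loss. We use the view of Abernethy et al.\ \cite{abernethy}, in which the noise smooths a potential whose Hessian governs the regret, together with their Gaussian formula for that Hessian. Random-walk \cite{devroye} and dropout \cite{dropout} perturbations build up noise over time, independently in each coordinate. Jiang et al.\ \cite{jiang} use smoothing, with a stored second-moment matrix, to obtain Shampoo-type bounds on the operator-norm ball.

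The closest algorithm to ours is sampled fictitious play, which follows the leader on a random subset of past rounds. Li and Tewari \cite{litewari} proved that it is Hannan consistent, with a regret bound polynomial in the number of actions. Perturbing past data in order to produce noise with the right covariance is also familiar from stochastic linear bandits \cite{kveton}. Our contribution is the analysis showing that such reweighting yields full-matrix guarantees on arbitrary sequences and decision sets.

\subsection{Linear Memory Methods}

Cutkosky and Sarlos \cite{cutkosky} obtain a full-matrix bound in linear memory when the gradient sum is sufficiently large. ZigZag \cite{zigzag} maintains a randomly signed gradient sum, as we do, and reaches the empirical Rademacher complexity for UMD norms. It requires a Burkholder function for the norm and pays for its UMD constant. For online PCA against an oblivious adversary, Buzaglo et al.\ \cite{buzaglo} recently removed the need for a matrix by running Oja's algorithm with one random step size. Our results need no structure in $\K$.

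\subsection{Sketching-based Approaches}

\begin{table}[t]
\centering
\caption{Regret and memory, omitting constants and logarithmic factors, for bounded gradients and diameter and tuned step sizes. Here $r$ is the rank of $G_T$. The first four rows hold against adaptive adversaries. The last two hold in expectation against oblivious ones.}\label{tbl}
\medskip
\begin{tabular}{lcc}
\toprule
Reference & Regret & Memory\\
\midrule
Full-matrix AdaGrad \cite{duchi} & $\tr G_T^{1/2}$ & $d^2$\\
Sketchy \cite{sketchy} & $\tr G_T^{1/2}+\sqrt{d(d-\ell)\lambda_{\ell:d}}$ & $d\ell$\\
FTSL \cite{yang} & $\tr G_T^{1/2}+\sqrt{\lambda_{\ell:d}}$ & $d\ell$\\
Full-matrix MetaGrad \cite{metagrad} & $\sqrt{d\,U_T}+d$ & $d^2$\\
This paper, \texttt{B-Leader} & $\min\{\Lambda_T,\ \sqrt{r\,\E U_T}+r\}$ & $d$\\
This paper, \texttt{B-GD} (any $\ell$) & $\sqrt{\ell\,\E U_T}+\ell+\sqrt{\lambda_{\ell+1:d}}$ & $d$\\
\bottomrule
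\end{tabular}
\end{table}

FD \cite{fd} has been applied to the online Newton step \cite{luo}, to MetaGrad \cite{metagrad2}, and to AdaGrad and Shampoo \cite{sketchy,yang}. Tbl.~\ref{tbl} compares representative bounds with ours. These methods are deterministic, so they tolerate adaptive adversaries and hence general convex losses. A lower bound of Blanchard \cite{blanchard} implies that this tolerance has a cost in memory.

\begin{observation}\label{obs:adaptive}
Fix $p\ge2$, $0<\alpha<1/8$ and an integer $k>(2p+1)/(1-8\alpha)$. Let $d$ be large, let $T=d^k$, let $\K$ be the unit ball and let $\|g_t\|\le1$. Consider the guarantee
\begin{equation}\label{eq:weak}
\E\sum_{t=1}^T\ip{g_t,x_t-u}\le\sqrt{d^p\,\E\,U_T(u)}+d^p\qquad\text{for all }u\in\K .
\end{equation}
Against oblivious adversaries it is attainable with $O(d\log d)$ bits. Against adaptive adversaries, and therefore for deterministic algorithms, it requires $d^{1+\alpha}$ bits.
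\end{observation}
\begin{proof}
See Sec.~\ref{app:adaptive}.
\end{proof}

\section{Algorithms and Main Theorems}

We study Alg.~\ref{alg:boot} without a regularizer (Sec.~\ref{sec:leader}) and with a Euclidean one (Sec.~\ref{sec:gd}). We then treat matrix parameters and moving averages (Sec.~\ref{sec:shampoo}), and finish with a lower bound (Sec.~\ref{sec:lower}).

\subsection{Bootstrapping for AdaGrad and MetaGrad}\label{sec:leader}

Our main algorithm, \texttt{B-Leader}, is Alg.~\ref{alg:boot} with $\psi=0$. It has no parameters, and it accesses $\K$ through one linear optimization per round.

\begin{theorem}\label{thm:ada}
For every compact $\K$ and every sequence $g_1,\dots,g_T$, \texttt{B-Leader} guarantees
\[
\E\,\regret_T\le9\sqrt{\tr G_T^{1/2}\cdot\sum_{t=1}^T\E\|x_{t+1}-\E x_{t+1}\|^2_{\Delta_t}}\ \le\ 4.5\,D\tr G_T^{1/2}.
\]
Both inequalities hold in every linear coordinate system. In particular, $\E\,\regret_T\le4.5\,\Lambda_T$.
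\end{theorem}
\begin{proof}
See Sec.~\ref{app:ada}.
\end{proof}

Replacing $\E x_{t+1}$ by a comparator $u$ can only increase the middle expression. Up to a constant and a shift of the index, it then equals \eqref{eq:adagrad} with $\eta$ tuned in hindsight.

The freedom to choose coordinates can be worth a factor $\sqrt d$. If all gradients are parallel, then $\Lambda_T=S_T$ on every $\K$. On the cube $[-1,1]^d$, however, any fixed $H$ has $D_H^2\ge4\tr H$ and $\max_i(H^{-1})_{ii}\ge d/\tr H$. Its bound is therefore at least $\sqrt d\,S_T$ for gradients along some coordinate axis.

\begin{corollary}\label{cor:whp}
For every integer $k\ge1$, \texttt{B-Leader} has $\regret_T\le17k\Lambda_T$ with probability at least $1-3e^{-k}$.
\end{corollary}
\begin{proof}
See Sec.~\ref{app:whp}.
\end{proof}

The same algorithm satisfies a Newton-type bound. Define
\[
V_T=\sum_{t=1}^T\Var\ip{g_t,x_t},
\]
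and note that $V_T\le\E\,U_T(u)$ for every $u$.

\begin{theorem}\label{thm:meta}
For every compact $\K$ and every sequence whose covariance $G_T$ has rank $r$, \texttt{B-Leader} guarantees
\[
\E\,\regret_T\le32\sqrt{rV_T\log(1+T)}+200\,rW\log(1+T).
\]
\end{theorem}
\begin{proof}
See Sec.~\ref{app:meta}.
\end{proof}

This implies \eqref{eq:metagrad} in expectation, with $r$ in place of $d$. It also has the form of the variance bound for $N$ experts \cite{cms}, with $r\log T$ in place of $\log N$.

Suppose the losses lie in $[0,1]$ and the best decision has total loss $L^*$. Then $V_T\le L^*+\E\,\regret_T$, and so
\[
\E\,\regret_T=O\big(\sqrt{rL^*\log T}+r\log T\big).
\]
For low-rank experts \cite{hklm}, this gives the $\sqrt{rT}$ rate of Koren and Livni \cite{korenlivni} up to a logarithm. The only operation needed is finding the best expert under signed weights on the rounds.

\subsection{Bootstrapping for Gradient Descent}\label{sec:gd}

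Now let $\K$ be convex, translated so that $0\in\K$. We write \texttt{B-GD} for Alg.~\ref{alg:boot} with $\psi(x)=\|x\|^2/(2\eta)$. It plays the Euclidean projection of $-\eta y_{t-1}$ onto $\K$, so it is lazy gradient descent with random step sizes $\eta c_t$.

\begin{theorem}\label{thm:gd}
Suppose $\|g_t\|\le1$, and let $\iota=1+\log(1+T)$. For every $\eta>0$ and all $\ell\in\{1,\dots,d\}$ simultaneously, \texttt{B-GD} guarantees
\[
\E\,\regret_T\le18\sqrt{\ell\iota V_T}+63D\ell\iota+\frac{D^2}{2\eta}+9\eta\,(\ell+2\lambda_{\ell+1:d}).
\]
\end{theorem}
\begin{proof}
See Sec.~\ref{app:gd}.
\end{proof}

With $\eta$ tuned, the last two terms are $O(D\sqrt{\ell+\lambda_{\ell+1:d}})$. The top $\ell$ directions thus enjoy a Newton-type rate, and only the rest pay the rate of gradient descent. This is the behavior that sketched Newton methods obtain by storing $\Theta(\ell)$ vectors.

Alg.~\ref{alg:restart} removes the tuning. It restarts whenever the accumulated gap exceeds a budget, in the manner of AdaHedge \cite{adahedge}, and it stores $d+2$ numbers.

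\begin{algorithm}[h]
\caption{Self-tuned \texttt{B-GD}}\label{alg:restart}
\begin{algorithmic}[1]
\STATE Initialize $y=0$, budget $\theta=0$ and accumulated gap $B=0$.
\FOR{$t=1,\dots,T$}
\STATE Run one round of Alg.~\ref{alg:boot} from state $y$ with $\psi(x)=\theta\|x\|^2/D^2$.
\STATE Add the gap $\delta_t$ of this round to $B$.
\STATE If $B>\theta$, set $\theta=2B$ and then reset $y=0$ and $B=0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ratio}
Alg.~\ref{alg:restart} guarantees $\E\,\regret_T\le600\sqrt{DS_T\tr G_T^{1/2}}$. Suppose it is run within the span of $\K$, in coordinates where the minimum-volume ellipsoid containing $\K-\K$ is the unit ball. Then
\[
\E\,\regret_T\le600\,d^{1/4}\,\OPT_T .
\]
\end{theorem}
\begin{proof}
See Sec.~\ref{app:ratio}.
\end{proof}

Competing with the best preconditioner in hindsight was proposed by McMahan and Streeter \cite{mcmahan}, who achieved constant ratios on particular sets such as ellipsoids. Theorem~\ref{thm:ratio} applies to every convex set.

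\subsection{Shampoo and Exponential Weighting}\label{sec:shampoo}

Suppose the gradients are vectorized matrices $M_t$ of rank at most $k$. Let $L_T=\sum_tM_tM_t^\top$ and $R_T=\sum_tM_t^\top M_t$. Lemma~8 of Gupta et al.\ \cite{shampoo} gives $G_T\preceq k\,L_T^{1/2}\otimes R_T^{1/2}$. Theorem~\ref{thm:ada} therefore yields
\[
\E\,\regret_T\le4.5\sqrt k\,D\tr L_T^{1/4}\tr R_T^{1/4}.
\]
This is Shampoo's bound, obtained without its two factors and without the error terms of Sketchy Shampoo.

Moving averages need no separate analysis, because rescaling $y_t$ does not change the leader.

\begin{observation}
Let $0<\beta\le1$. Run \texttt{B-Leader} with scale-invariant tie-breaking and the update $y_t=\beta y_{t-1}+c_tg_t$. Then for every $T$ and $u\in\K$,
\[
\E\sum_{t=1}^T\beta^{T-t}\ip{g_t,x_t-u}\le4.5\,D\tr\Big(\sum_{t=1}^T\beta^{2(T-t)}g_tg_t^\top\Big)^{1/2}.
\]
\end{observation}
\begin{proof}
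The plays are those of \texttt{B-Leader} on the sequence $\beta^{T-t}g_t$. Apply Theorem~\ref{thm:ada}.
\end{proof}

On the operator-norm ball, this method orthogonalizes a randomly weighted momentum buffer, as Muon \cite{muon} does with an ordinary one.

\subsection{Optimality}\label{sec:lower}

In fixed coordinates, $\tr G_T^{1/2}$ can be improved to $\sqrt{\tr G_T}$. Once the coordinates are chosen in hindsight, no smaller function of the spectrum is attainable.

\begin{theorem}\label{thm:lower}
For every $n\ge1$ there is a polytope $\K\subset\R^d$, with $d=7n(n+1)$, that has the following property. Let $\sigma_1\ge\dots\ge\sigma_n>0$, put $\sigma_i=0$ for $i>n$, and let $\varepsilon>0$. Then there are a horizon $T$ and a distribution over sequences $g_1,\dots,g_T$ such that:
\begin{enumerate}
\item[(a)] Every algorithm has expected regret at least $(1-\varepsilon)\sum_i\sigma_i$.
\item[(b)] Every sequence in the support admits an $H\succ0$ with $D_H\le9$ for which, for all $i$, the $i$-th eigenvalue of $(H^{-1/2}G_TH^{-1/2})^{1/2}$ is at most $\sigma_i+\varepsilon$.
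\end{enumerate}
\end{theorem}
\begin{proof}
See Sec.~\ref{app:lower}.
\end{proof}

On these sequences $\Lambda_T\le9\sum_i\sigma_i+9d\varepsilon$, so Theorem~\ref{thm:ada} is tight for every spectrum. With $\sigma_1=\dots=\sigma_n=1$ we get $\OPT_T\le9(\sqrt n+\varepsilon\sqrt d)$. No algorithm can then have a ratio to $\OPT_T$ below $\sqrt n/9=\Omega(d^{1/4})$, so Theorem~\ref{thm:ratio} is tight as well.

\section{Discussion}

A sketch has to represent the covariance accurately on each run. Alg.~\ref{alg:boot} represents it only through the distribution of its state. Part (b) of Lemma~\ref{lem:main} explains why this suffices. The leader can depend strongly on only a few of the independent weights $\xi_s$. By symmetry of a Hessian, it is then insensitive to any direction that is a short combination of many past gradients. Those are the directions that a full-matrix preconditioner would damp.

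The argument needs the gradients to be independent of the weights. Gradients of nonlinear losses depend on the iterates, so our full-matrix bounds do not cover general online convex optimization or neural network training, and we report no experiments. Observation~\ref{obs:adaptive} shows that some restriction of this kind is unavoidable for Theorem~\ref{thm:gd}.

Outside this setting, \texttt{B-GD} keeps the usual guarantee of gradient descent. Its potential $\Phi$ is $\eta$-smooth, so $\delta_t\le\eta c_t^2\|g_t\|^2/2$. By \eqref{eq:path}, its expected regret against any fixed comparator is at most $D^2/(2\eta)+\eta\,\E\tr G_T$, even for adaptively chosen convex losses.

\section{Conclusion}

For oblivious linear losses, the regret guarantees of full-matrix AdaGrad and MetaGrad require no second-moment memory, however slowly the spectrum decays. The main question left open is whether regret $O(\Lambda_T)$, which Observation~\ref{obs:adaptive} does not rule out, can be achieved in near-linear memory against adaptive adversaries.

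\appendix

\section{Proof details}

\paragraph{Notation.}
The norm $\|\cdot\|$ is Euclidean, and $\phi$ is the standard Gaussian density. The pseudoinverse of $X$ is $X^+$, and negative powers of singular matrices are taken on their range. We often use the fact that a random variable confined to an interval of length $w$ has variance at most $w^2/4$.

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

We begin with a one-dimensional inequality. It lets the weight of round $t$ smooth that same round, so that no bound on the size of a new gradient is needed.

\begin{lemma}\label{lem:oned}
Let $m:\R\to\R$ be bounded and nondecreasing with $m(0)=0$, and let $\xi\sim N(0,1)$. Then
\[
\E\int_0^{1+\xi}m(s)\,ds\le4.5\,\E[\xi\,m(1+\xi)],\qquad
\E|m(1+\xi)|\le3.5\,\E[\xi\,m(1+\xi)].
\]
\end{lemma}
\begin{proof}
Write $m(s)=\int_0^\infty(\mathbf 1[m(s)>\alpha]-\mathbf 1[m(s)<-\alpha])\,d\alpha$. Up to endpoints, this expresses $m$ as a nonnegative mixture of steps $\mathbf 1[s>b]$ with $b\ge0$ and steps $-\mathbf 1[s<b]$ with $b\le0$. Since $|m(s)|=\mathrm{sign}(s)\,m(s)$, all three expectations are linear over such mixtures. It therefore suffices to treat a single step.

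Put $z=b-1$ for a step of the first kind and $z=1-b$ for one of the second. In both cases $z\ge-1$, and
\[
\E[\xi\,m(1+\xi)]=\phi(z),\qquad
\E|m(1+\xi)|=\Pr[\xi>z],\qquad
\E\int_0^{1+\xi}m=\E(\xi-z)_+ .
\]
The ratios
\[
\frac{\Pr[\xi>z]}{\phi(z)}=\int_0^\infty e^{-zs-s^2/2}ds,\qquad
\frac{\E(\xi-z)_+}{\phi(z)}=\int_0^\infty se^{-zs-s^2/2}ds
\]
decrease in $z$. At $z=-1$ the first equals $\Pr[\xi<1]/\phi(1)<3.48$, and the second is larger by exactly one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
\emph{The pathwise bounds.}
The function $\Phi$ is concave and Lipschitz, and $x(y)$ is a supergradient at $y$. Applying this at $y_{t-1}$ and at $y_t$ gives
\[
0\le\delta_t\le c_t\ip{g_t,x_t-x_{t+1}}\le|c_t|w_t .
\]
Summing the definition of $\delta_t$ gives $\sum_tc_t\ip{g_t,x_t}=\Phi(y_T)-\Phi(0)+\sum_t\delta_t$. Since $\Phi(y_T)\le\ip{y_T,u}+\psi(u)$ and $\Phi(0)=\min\psi$, inequality \eqref{eq:path} follows.

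\emph{Definition of $A_t$.}
Fix $t$. Let $\Gamma=[g_1,\dots,g_t]\in\R^{d\times t}$, so that $G_t=\Gamma\Gamma^\top$, and let $\xi=(\xi_1,\dots,\xi_t)$. The function $h(c)=-\Phi(\Gamma c)$ is convex and Lipschitz on $\R^t$. It has $-\Gamma^\top x(\Gamma c)$ as a subgradient at every $c$, and hence as its gradient almost everywhere.

The Gaussian average $\bar h(c)=\E\,h(c+\xi)$ is smooth and convex, with $\nabla\bar h(c)=\E\,\nabla h(c+\xi)$. Let $M$ be its Hessian at the all-ones vector $\mathbf 1$. Differentiating the Gaussian density gives
\[
M=\E\big[\nabla h(\mathbf 1+\xi)\,\xi^\top\big]=-\Gamma^\top J,\qquad\text{where }J=\E[x_{t+1}\xi^\top].
\]
The matrix $M$ is symmetric and positive semidefinite, and its range lies in that of $\Gamma^\top$. Define $A_t=(\Gamma^+)^\top M\Gamma^+\succeq0$. Since $\Gamma^+\Gamma$ is the projection onto the range of $\Gamma^\top$, we have $\Gamma^\top A_t\Gamma=M$. In particular,
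\begin{equation}\label{eq:at}
a_t=M_{tt}=-\E\big[\xi_t\ip{g_t,x_{t+1}}\big].
\end{equation}

\emph{Part (a).}
Condition on $\xi_1,\dots,\xi_{t-1}$ and let $m(s)=\ip{g_t,\,x_t-x(y_{t-1}+sg_t)}$. The quantity $\ip{g_t,x(y_{t-1}+sg_t)}$ is a supergradient of the concave function $s\mapsto\Phi(y_{t-1}+sg_t)$. Hence $m$ is nondecreasing, $m(0)=0$, and
\[
\delta_t=\int_0^{c_t}m(s)\,ds,\qquad\ip{g_t,x_t-x_{t+1}}=m(c_t).
\]
Apply Lemma~\ref{lem:oned} and average over the conditioning. Because $\xi_t$ is independent of $x_t$, equation \eqref{eq:at} gives $\E[\xi_t\,m(c_t)]=a_t$, which proves (a).

\emph{Part (b).}
Write $v=\Gamma p$. By symmetry of $M$,
\[
\Gamma^\top A_tv=Mp=M^\top p=-J^\top v .
\]
The variables $\xi_1,\dots,\xi_t$ are centered and orthonormal in $L^2$. Bessel's inequality therefore gives
\[
\|G_t^{1/2}A_tv\|^2=\|J^\top v\|^2=\sum_{s=1}^t\big(\E[\xi_s\ip{v,x_{t+1}}]\big)^2\le\Var\ip{v,x_{t+1}}.
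\]

\emph{Part (c).}
Here $\Phi(y)+\frac\eta2\|y\|^2=\frac1{2\eta}\mathrm{dist}(-\eta y,\K)^2$, which is convex. Thus $\frac\eta2\|\Gamma c\|^2-h(c)$ is convex, and so is its Gaussian average. This means $M\preceq\eta\Gamma^\top\Gamma$. For $v=\Gamma p$ we get $v^\top A_tv=p^\top Mp\le\eta\|v\|^2$.
\end{proof}

\subsection{Proof details for Section~\ref{sec:leader}, \texttt{B-Leader}}

\subsubsection{Proof of Theorem~\ref{thm:ada}}\label{app:ada}

\begin{proof}
Fix $t$ and let $P=G_t^{1/2}$. Then
\[
g_tg_t^\top=P^2-(P-\Delta_t)^2=P\Delta_t+\Delta_tP-\Delta_t^2 .
\]
Since $A_t\succeq0$, it follows that $a_t\le2\tr(A_tP\Delta_t)$.

By operator monotonicity of the square root, $\Delta_t=\sum_i\mu_iq_iq_i^\top$ with $\mu_i\ge0$ and unit vectors $q_i\in\mathrm{span}(g_1,\dots,g_t)$. Lemma~\ref{lem:main}(b) and Cauchy--Schwarz give
\[
a_t\le2\sum_i\mu_i\ip{PA_tq_i,q_i}
\le2\sum_i\mu_i\sqrt{\Var\ip{q_i,x_{t+1}}}
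\le2\sqrt{\tr\Delta_t\cdot\E\|x_{t+1}-\E x_{t+1}\|_{\Delta_t}^2}.
\]
Now sum over $t$, using Lemma~\ref{lem:main}(a), Cauchy--Schwarz and $\sum_t\tr\Delta_t=\tr G_T^{1/2}$:
\begin{equation}\label{eq:gaps}
\E\sum_t\delta_t\le9\sqrt{\tr G_T^{1/2}\cdot\sum_t\E\|x_{t+1}-\E x_{t+1}\|^2_{\Delta_t}}\le4.5\,D\tr G_T^{1/2}.
\end{equation}
The last step uses $\Var\ip{q_i,x_{t+1}}\le D^2/4$. Note that \eqref{eq:gaps} holds for every $\psi$. For $\psi=0$ it bounds $\E\,\regret_T$, by \eqref{eq:path}.

Finally, an invertible change of variables $x\mapsto Qx$, $g\mapsto Q^{-\top}g$ preserves all losses. It maps a run of \texttt{B-Leader} to a run of \texttt{B-Leader} with the same gaps. The bounds therefore hold in any coordinates. Taking $Q=H^{1/2}$ and the infimum over $H$ gives $4.5\Lambda_T$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:whp}}\label{app:whp}

\begin{proof}
If $\Lambda_T=0$, then every $w_t=0$ and there is nothing to prove. Condition on the history up to a stopping time $s$. The rest of the run is Alg.~\ref{alg:boot} with $\psi(x)=\ip{y_s,x}$, applied to a suffix whose covariance is at most $G_T$. By \eqref{eq:gaps}, optimized over coordinates, the remaining gaps have conditional expected sum at most $4.5\Lambda_T$.

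Divide time into blocks, closing a block as soon as its gaps sum to more than $4.5e\Lambda_T$. By Markov's inequality, each block closes with conditional probability at most $1/e$. So with probability at least $1-e^{-k}$, fewer than $k$ blocks close. In that case, counting the closing rounds separately,
\[
\sum_t\delta_t\le4.5ek\Lambda_T+\sqrt k\,\Big(\sum_tc_t^2w_t^2\Big)^{1/2}.
\]
The last square root is a $W$-Lipschitz function of $\xi$ with mean at most $\sqrt2S_T$. By Gaussian concentration, it is at most $2\sqrt{2k}\,S_T$ with probability at least $1-e^{-k}$.

For the best comparator $u$, inequality \eqref{eq:path} gives
\[
\regret_T\le\sum_t\delta_t-\sum_t\xi_t\ip{g_t,x_t-u}.
\]
The second sum is a martingale whose increments are conditionally Gaussian with variances at most $w_t^2$. It is therefore at least $-\sqrt{2k}\,S_T$ with probability at least $1-e^{-k}$. The claim follows from $S_T\le\Lambda_T$ and $4.5e+3\sqrt2<17$.
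\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:meta}}\label{app:meta}

The following lemma is also used for \texttt{B-GD}. For $\lambda>0$, define
\[
q_t=\lambda(G_t+\lambda I)^{-1}g_t,\qquad
\gamma=\sum_i\log\Big(1+\frac{\lambda_i}{\lambda}\Big),\qquad
\rho=\sum_i\frac{\lambda\lambda_i}{\lambda+\lambda_i}.
\]

\begin{lemma}\label{lem:ridge}
For every $\psi$ and every $\lambda>0$,
\begin{align}
\E\sum_t\delta_t&\le4.5\,S_T\sqrt\gamma+4.5\sum_tq_t^\top A_tq_t,\label{eq:width}\\
\E\sum_t\delta_t&\le18\sqrt{V_T\gamma}+63W\gamma+9\sum_tq_t^\top A_tq_t.\label{eq:var}
\end{align}
Moreover, $q_t\in\mathrm{span}(g_1,\dots,g_t)$, $\|q_t\|^2\le\lambda$ and $\sum_t\|q_t\|^2\le\rho$.
\end{lemma}
\begin{proof}
Let $z_t=(G_t+\lambda I)^{-1}g_t$ and $\tau_t=\ip{g_t,z_t}$. The span of $g_1,\dots,g_t$ is invariant under $G_t$, so it contains $z_t$ and $q_t=\lambda z_t$. The determinant lemma gives
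\[
1-\tau_t=\frac{\det(G_{t-1}+\lambda I)}{\det(G_t+\lambda I)}.
\]
Hence $\tau_t<1$, $\sum_t\tau_t\le\gamma$ and $\|q_t\|^2\le\lambda\tau_t\le\lambda$. By Sherman--Morrison,
\[
(G_{t-1}+\lambda I)^{-1}-(G_t+\lambda I)^{-1}=\frac{z_tz_t^\top}{1-\tau_t}\succeq z_tz_t^\top .
\]
Taking traces, summing and multiplying by $\lambda^2$ gives $\sum_t\|q_t\|^2\le\rho$.

Next, $g_t=G_tz_t+q_t$ and $\|G_t^{1/2}z_t\|^2\le\tau_t$. Let $v_t^+=\Var\ip{g_t,x_{t+1}}$. By Lemma~\ref{lem:main}(b) and $A_t\succeq0$,
\[
a_t=\ip{G_t^{1/2}A_tg_t,\,G_t^{1/2}z_t}+g_t^\top A_tq_t\le\sqrt{v_t^+\tau_t}+\tfrac12a_t+\tfrac12q_t^\top A_tq_t .
\]
Rearranging,
\begin{equation}\label{eq:split}
a_t\le2\sqrt{v_t^+\tau_t}+q_t^\top A_tq_t .
\end{equation}
Since $v_t^+\le w_t^2/4$, Cauchy--Schwarz and Lemma~\ref{lem:main}(a) give \eqref{eq:width}.

For \eqref{eq:var}, let $v_t=\Var\ip{g_t,x_t}$. Lemma~\ref{lem:main}(a) gives $\E\ip{g_t,x_t-x_{t+1}}^2\le3.5Wa_t$, so
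\[
\sqrt{v_t^+}\le\sqrt{v_t}+\sqrt{3.5Wa_t}.
\]
Substitute this into \eqref{eq:split} and use $2\sqrt{3.5Wa_t\tau_t}\le a_t/2+7W\tau_t$. The result is
\[
a_t\le4\sqrt{v_t\tau_t}+14W\tau_t+2q_t^\top A_tq_t .
\]
Summing over $t$ and multiplying by $4.5$ proves \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
Assume $r\ge1$. Choose $r$ of the gradients that span a parallelepiped of maximal volume, that is, a barycentric spanner \cite{spanner}. By Cramer's rule, every $g_t$ is a combination of them with coefficients in $[-1,1]$.

The algorithm and the claim do not depend on coordinates, so we may take these $r$ gradients to be standard basis vectors. Then $\tr G_T\le rT$. Also, for any $q$ in their span, $\ip{q,x}$ varies over $\K$ by at most $W\|q\|_1\le W\sqrt r\,\|q\|$.

Since $g_tg_t^\top\preceq G_t$, we have $\|G_t^{-1/2}q_t\|\le\|G_t^{-1/2}g_t\|\le1$. Lemma~\ref{lem:main}(b) then gives
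\[
q_t^\top A_tq_t=\ip{G_t^{1/2}A_tq_t,\,G_t^{-1/2}q_t}\le\sqrt{\Var\ip{q_t,x_{t+1}}}\le\tfrac12W\sqrt{r\lambda}.
\]
Take $\lambda=r/T^2$. Then $\sum_tq_t^\top A_tq_t\le rW/2$. By concavity of the logarithm,
\[
\gamma\le r\log\Big(1+\frac{\tr G_T}{r\lambda}\Big)\le3r\log(1+T).
\]
Inequalities \eqref{eq:path} and \eqref{eq:var} now give
\[
\E\,\regret_T\le18\sqrt{3rV_T\log(1+T)}+189\,rW\log(1+T)+4.5\,rW,
\]
which implies the theorem.
\end{proof}

\subsection{Proof details for Section~\ref{sec:gd}, \texttt{B-GD}}

\subsubsection{Proof of Theorem~\ref{thm:gd}}\label{app:gd}

\begin{proof}
Lemmas~\ref{lem:main}(c) and~\ref{lem:ridge} give $\sum_tq_t^\top A_tq_t\le\eta\rho$. Since $0\in\K$, the regularizer has range at most $D^2/(2\eta)$. By \eqref{eq:path} and \eqref{eq:var},
\[
\E\,\regret_T\le\frac{D^2}{2\eta}+18\sqrt{V_T\gamma}+63W\gamma+9\eta\rho .
\]
Take $\lambda=1+\lambda_{\ell+1:d}/\ell$. Treating the first $\ell$ eigenvalues and the rest separately, and using $\lambda_1\le T$,
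\[
\gamma\le\ell\log(1+T)+\frac{\lambda_{\ell+1:d}}{\lambda}\le\ell\iota,\qquad
\rho\le\ell\lambda+\lambda_{\ell+1:d}=\ell+2\lambda_{\ell+1:d}.
\]
Together with $W\le D$, this proves the theorem.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:ratio}}\label{app:ratio}

\begin{proof}
Assume $S_T>0$, since otherwise the regret is zero. Let $N=\tr G_T^{1/2}$ and $Z=\sqrt{DS_TN}$. Because $S_T\le DN$, we have $S_T\le Z$. Take $\lambda=S_T^2/D^2$. The inequalities $\log(1+x)\le\sqrt x$ and $\lambda x/(\lambda+x)\le\sqrt{\lambda x}$ give
\[
S_T\sqrt\gamma\le Z,\qquad D\sqrt\rho\le Z .
\]

\emph{Regret is bounded by the last budget.}
Call the periods between resets epochs. Let their budgets be $0=\theta_1<\dots<\theta_m$ and their total gaps be $B_1,\dots,B_m$. The last epoch may be empty. For $j<m$ we have $\theta_{j+1}=2B_j>2\theta_j$, and for the last epoch $B_m\le\theta_m$. The regularizer of epoch $j$ has range at most $\theta_j$. Applying \eqref{eq:path} to each epoch,
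\[
\sum_tc_t\ip{g_t,x_t-u}\le\sum_j(\theta_j+B_j)\le\tfrac32\sum_j\theta_j+\theta_m\le4\theta_m .
\]
The weight $c_t$ is still independent of $x_t$, so $\E\,\regret_T\le4\,\E\,\theta_m$.

\emph{The last budget is small.}
Put $\theta_j=0$ for $j>m$. Condition on the history at the start of an epoch $j$ with $\theta_j\ge36Z$. Its total gap is at most that of \texttt{B-GD} with $\eta=D^2/(2\theta_j)$, run on all remaining rounds with no reset. Passing to a suffix does not increase $S_T$, $\gamma$ or $\rho$. So \eqref{eq:width} and Lemma~\ref{lem:main}(c) give
\[
\E[\theta_{j+1}\mid\text{history}]\le9\Big(S_T\sqrt\gamma+\frac{D^2\rho}{2\theta_j}\Big)\le18Z\le\frac{\theta_j}2 .
\]
By iteration, the budgets from such an epoch onward have conditional expected sum at most $2\theta_j$.

The first budget to reach $36Z$, if there is one, is at most $2(36Z+\max_t\delta_t)$. If there is none, then $\theta_m<36Z$. Also,
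\[
\E\max_t\delta_t\le\Big(\sum_tw_t^2\,\E c_t^2\Big)^{1/2}=\sqrt2S_T\le\sqrt2Z .
\]
Therefore $\E\,\theta_m\le4(36+\sqrt2)Z$, and $\E\,\regret_T\le16(36+\sqrt2)Z\le600Z$.

\emph{The competitive ratio.}
Restricting the problem to the span of $\K$ does not change the regret and does not increase $d$ or $\OPT_T$. So assume that $\K$ spans $\R^d$. In the stated coordinates $D=1$. By John's theorem \cite{john}, there are unit vectors $v_i\in\K-\K$ and weights $\alpha_i\ge0$ with $\sum_i\alpha_iv_iv_i^\top=I$, and hence $\sum_i\alpha_i=d$.

For every $H\succ0$, this gives $\tr H=\sum_i\alpha_i\|v_i\|_H^2\le dD_H^2$. By Cauchy--Schwarz,
\[
N\le\sqrt{\tr H\cdot\tr(H^{-1}G_T)}\le\sqrt d\,D_H\sqrt{\tr(H^{-1}G_T)}.
\]
Thus $N\le\sqrt d\,\OPT_T$. Since $S_T\le\OPT_T$, we conclude that $Z\le d^{1/4}\OPT_T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The construction is a randomly embedded Littlestone tree \cite{littlestone}, in the spirit of the Haar-system examples used in martingale decoupling \cite{geiss}.

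\begin{proof}
\emph{The polytope.}
Split $\R^d$ into orthogonal blocks $0,\dots,n$, each of dimension $b=7n$. To each binary string $v$ of length at most $n$ we assign a unit vector $e_v$ in block $|v|$. The vector of the empty string is arbitrary. For each $|v|<n$, independently, draw $e_{v0}$ uniformly from $\{\pm b^{-1/2}\}^b$ and set $e_{v1}=-e_{v0}$.

For a leaf $\omega\in\{0,1\}^n$, write $\omega_{\le j}$ for its prefix of length $j$. Define
\[
u_\omega=\sum_{j=0}^ne_{\omega_{\le j}},\qquad\K=\mathrm{conv}\{u_\omega\},
\]
and let $J_\omega\in\R^{d\times n}$ have columns $e_{\omega_{\le j-1}}-e_{\omega_{\le j}}$ for $j=1,\dots,n$. Note that $J_\omega^\top u_\omega=0$.

Suppose $\omega$ and $\omega'$ first differ in position $k$, and let $z_j=\ip{e_{\omega_{\le j}},u_{\omega'}}$. Then $z_j=1$ for $j<k$, and $z_k=-1$. For $j>k$ the $z_j$ are independent, and each is an average of $b$ independent signs, so $\E\,e^{bz_j^2/4}\le\sqrt2$. Hence
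\[
\Pr\Big[\sum_{j>k}z_j^2>1\Big]\le2^{n/2}e^{-7n/4}<4^{-n}.
\]
By a union bound, we can fix the vectors so that this event occurs for no pair of leaves.

The vector $J_\omega^\top u_{\omega'}$ lists the consecutive differences of $(z_j)$. That sequence is $(1,\dots,1,-1,0,\dots,0)$ plus a vector of norm at most one. Therefore
\begin{equation}\label{eq:tree}
\|J_\omega^\top x\|\le\sqrt5+2\qquad\text{for every leaf $\omega$ and every }x\in\K .
\end{equation}

\emph{The adversary.}
Let $p>0$ be small and let $T=\lceil p^{-3/2}\rceil$. The adversary starts at the root. At a node $v$ of length $j-1<n$, it makes one of two kinds of move:
\begin{itemize}
\item With probability $1-p$ it \emph{waits}: it plays $g_t=-\frac p{1-p}\sigma_je_v$ and stays at $v$.
\item For each $i\in\{0,1\}$, with probability $p/2$ it \emph{jumps}: it plays $g_t=\sigma_j(e_v-e_{vi})$ and moves to $vi$.
\end{itemize}
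At a leaf it plays zero. Let $\omega$ be a leaf extending the final node.

\emph{Part (a).}
Each $g_t$ has conditional mean zero, so every algorithm has expected loss zero. The comparator $u_\omega$ has loss zero on jumps, and gains $\sigma_jp/(1-p)$ on each wait at depth $j-1$.

A round at depth $j-1$ thus has expected gain $p\sigma_j$ and jump probability $p$. So the expected total gain at that depth equals $\sigma_j$ times the probability that the $j$-th jump occurs. This probability is at least $\Pr[\mathrm{Bin}(T,p)\ge n]$, which tends to one as $p\to0$.

\emph{Part (b).}
Take $H=J_\omega J_\omega^\top+I/(n+1)$. By \eqref{eq:tree} and $\|u_{\omega'}\|^2=n+1$,
\[
D_H^2\le4(\sqrt5+2)^2+4<81 .
\]
The eigenvalues in (b) are the singular values of $H^{-1/2}[g_1,\dots,g_T]$. The jump columns of this matrix are among the columns of $H^{-1/2}J_\omega\,\mathrm{diag}(\sigma_1,\dots,\sigma_n)$. Since $H^{-1/2}J_\omega$ is a contraction, their $i$-th singular value is at most $\sigma_i$.

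The remaining columns have total Frobenius norm at most $\sigma_1\sqrt{(n+1)T}\,p/(1-p)$, which tends to zero as $p\to0$. Weyl's inequality gives (b) for small enough $p$.
\end{proof}

\subsection{Proof of Observation~\ref{obs:adaptive}}\label{app:adaptive}

\begin{proof}
\emph{Oblivious adversaries.}
Theorem~\ref{thm:gd} with $\eta=1$ and $\ell=d$ bounds the left side of \eqref{eq:weak} by $18\sqrt{d\iota\,\E U_T(u)}+O(d\iota)$, where $\iota=O(\log d)$.

To use finitely many bits, round the coordinates of $y_t$ to multiples of $(dT)^{-3}$ after each update, and stop updating if one would exceed $2T^3$ in absolute value. This takes $O(d\log d)$ bits. Stopping requires $\sum_t|c_t|>T^3$, which has probability $O(T^{-2})$ by Markov's inequality. Otherwise every play moves by at most $T^{-2}$, because projection is nonexpansive. The expected loss and $\E U_T(u)$ therefore change by $O(1)$, and \eqref{eq:weak} holds for large $d$.

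\emph{Adaptive adversaries.}
In the feasibility problem with accuracy $\epsilon$, an unknown convex subset $Q$ of the unit ball contains a ball of radius $\epsilon$. An oracle either confirms that a query lies in $Q$ or returns a separating direction. Theorem~2 of \cite{blanchard} states the following for large $d$, $e^{-d^{o(1)}}\le\epsilon\le d^{-1/2}$ and $0\le\alpha\le1/4$. A randomized algorithm that finds a point of $Q$ with probability at least $9/10$ either uses $d^{1+\alpha}$ bits or makes at least
\[
d^{-2\alpha}\,(1/\epsilon)^{2(1-4\alpha)-o(1)}
\]
queries.

Suppose a learner satisfies \eqref{eq:weak} against adaptive adversaries, and set $\epsilon=40d^{p-k}$. Use its plays as queries. Feed it the unit separating direction in each round until a query succeeds, and zero from then on.

Let $u$ be the center of the ball inside $Q$. Then $\ip{g_t,x_t-u}\in[\epsilon,2]$ before the first success, and it is zero afterwards. Let $R=\E\sum_t\ip{g_t,x_t-u}$. We have $\E U_T(u)\le2R$, so \eqref{eq:weak} gives $R\le\sqrt{2d^pR}+d^p$, and hence $R\le4d^p$. The probability that all $T$ queries fail is therefore at most $4d^p/(\epsilon T)=1/10$.

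If the learner used fewer than $d^{1+\alpha}$ bits, comparing exponents of $d$ would give
\[
k\ge(k-p)(2-8\alpha)-2\alpha-o(1).
\]
For large $d$ this contradicts $k(1-8\alpha)>2p+1$.

Finally, a deterministic learner that satisfies \eqref{eq:weak} on every fixed sequence also satisfies it against adaptive adversaries, by Jensen's inequality.
\end{proof}

\end{document}
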